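# On Naive Bayes vs. Every Symmetric Classifier: An instance-optimal learner for independent binary features

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Jordan showed that either naive Bayes or logistic regression can be the better classifier, depending on the number of training examples. We show that, for two classes with conditionally independent binary features, a single learner is nearly as good as every learner that treats the features symmetrically. This holds on each such distribution and at each sample size. If some symmetric learner, even one designed with knowledge of the distribution, has expected error $e$ with $m$ examples per class, then ours has expected error at most $e+\epsilon$ with $O(m/\epsilon^2)$ examples per class. The constant depends on neither the distribution nor the number of features. The learner averages the naive Bayes likelihood over matchings of the features, and can be approximated in randomized polynomial time. No learner has such a guarantee without extra examples, and if features may be duplicated, the number of examples required is exponential in $m$.

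## 1 Introduction

Naive Bayes estimates the distribution of the inputs in each class, while logistic regression fits the decision boundary. Ng and Jordan [11] gave conditions under which the first nears its limiting error after $O(\log n)$ examples, where $n$ is the number of features. The second may need order $n$ examples, but can have a lower limit. Zheng et al. [17] extended the comparison to many classes. Ng and Jordan closed with the hope of finding classifiers that combine the merits of the two methods.

Choosing between two methods is easy with held-out data. But there are many other contenders, and the best one varies even when the naive Bayes assumption is exactly true. If one feature is decisive and the others are noise, we should select that feature, which takes $O(\log n)$ examples. If every feature is shifted by a large multiple of $n^{-1/4}$, we should use all of them, and one example per class is enough. Each pattern in between has its own best smoothing, penalty or selection rule. The usual theory fixes a family of patterns and finds a method suited to it.

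We ask for more: a learner that is never much worse than any other. It cannot compete with a learner that has the optimal weights built in. However, general-purpose learners are *symmetric*, meaning that they ignore the order in which the features are listed. Examples are naive Bayes with any smoothing, logistic regression with any permutation-invariant penalty, decision trees with random tie-breaking, and fully connected networks with exchangeable initial weights. Our benchmark is the best symmetric learner for the distribution at hand. It need not be linear or efficient, and it may be chosen after the distribution is known.

For two classes and binary features, we prove the following.

(a) If the features are independent given the label, one learner comes within $\epsilon$ of the benchmark for $m$ examples per class by using $O(m/\epsilon^2)$ examples per class (Theorem 6). There is no dependence on $n$, and no assumption on margins, sparsity or the size of the feature probabilities.

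(b) There is a version with no tuning parameter. On arbitrary distributions it also does nearly as well as the better of naive Bayes and logistic regression trained on half the sample (Corollary 7).

(c) Some extra examples are necessary in (a), and without independence exponentially many can be necessary (Propositions 8 and 9).

Thus, when the naive Bayes assumption holds, knowing every parameter of the distribution up to the order of the features saves only a constant factor in the sample size, at any fixed tolerance. Benchmarks of this kind come from compound decision theory [14] and competitive estimation [1, 12, 15]. We compare with that work in Section 5.

## 2 Preliminaries

Inputs lie in $\{0,1\}^n$ and labels in $\{T,F\}$, with $\pi=\Pr[y=T]$. In a *naive Bayes distribution* the coordinates are independent given $y$, with
$$\Pr[x_i=1\mid y=T]=p_i,\qquad \Pr[x_i=1\mid y=F]=q_i .$$
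The vectors $p,q\in[0,1]^n$ are arbitrary. Distributions have this form unless we say otherwise. We write $C$ for absolute constants, which may change from line to line, and $\mathrm{TV}$ for total variation distance.

A *learner* is a possibly randomized rule that maps a training set and a test input to a label. Its error $\varepsilon(h)$ is its probability of mislabeling a fresh example, averaged over the training set. It is *symmetric* if its probability of predicting $T$ is unchanged when one permutation of the coordinates is applied to all training inputs and to the test input. For any distribution $\mathcal D$, define
$$\varepsilon^*_m(\mathcal D)=\inf\{\varepsilon(h): h\text{ is symmetric and receives } m\text{ examples of each class}\}.$$
The infimum is taken separately for each $\mathcal D$, and is nonincreasing in $m$. It also bounds from below the error of symmetric learners with $m$ iid labeled examples, because a learner that knows $\pi$ can simulate those from $m$ examples of each class.

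We now define our learner. Fix $m\ge1$ and an even $M\ge2$, and take $2m+M$ examples of each class. For each feature $i$, record:

- $W_i=(a_i,b_i)$, its numbers of ones in the first $m$ examples of classes $T$ and $F$;
- $V_i=(A_i,B_i)$, the same counts for the first $2m$ examples;
- $\hat p_i,\hat q_i$, its frequencies of ones in the last $M$ examples of the two classes.

Given $V=(V_1,\dots,V_n)$, the $W_i$ are independent, and their laws are known:
$$k_i(a,b)=g_{A_i}(a)\,g_{B_i}(b),\qquad g_A(a)=\binom ma\binom m{A-a}\Big/\binom{2m}A .$$

The *profile* of a test input $x$ is the multiset
$$S=\{(W_1,x_1),\dots,(W_n,x_n)\}.$$
For $r\in[0,1]^n$, let $L_r$ be the law of this multiset when $W_i\sim k_i$ and $x_i\sim\mathrm{Bernoulli}(r_i)$, all independently. The dependence of $L_r$ on $V$ is left implicit. Our learner $h_{\rm Match}$ predicts $T$ exactly when
$$\pi L_{\hat p}(S)\ge(1-\pi)L_{\hat q}(S). \tag{1}$$
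We take $\pi$ as known until Corollary 7.

Explicitly, up to a factor that depends only on $S$,
$$L_r(S)\ \propto\ \sum_{\varsigma}\prod_{i=1}^n k_i(W_{\varsigma(i)})\;r_i^{\,x_{\varsigma(i)}}(1-r_i)^{1-x_{\varsigma(i)}}, \tag{2}$$
where $\varsigma$ ranges over the permutations of the features. Keeping only the identity permutation would give ordinary naive Bayes. The other terms let features with similar training counts share their estimates.

## 3 Analysis of the algorithm

We first reduce the problem to estimating the law of the profile.

**Proposition 1** *The least error with which $y$ can be guessed from $S$, by a rule that knows $\mathcal D$, is at most $\varepsilon^*_m(\mathcal D)$.*

**Proof.** Consider the first $m$ examples of each class. Given $y$ and all the pairs $(W_i,x_i)$, the training columns of the features are independent, and each is uniform among the columns with its counts. Given only $S$, list its elements in some order and draw columns in this way. This reproduces the law of the training set and test input, up to a permutation of the features. A symmetric learner has the same error on the reproduction as on the original. $\square$

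**Proposition 2** *If a number $\hat\pi\in[0,1]$ is used for $\pi$ in (1), then*
$$\varepsilon(h_{\rm Match})\le\varepsilon^*_m(\mathcal D)+2|\hat\pi-\pi|+2\,\mathrm E\big[\pi\,\mathrm{TV}(L_{\hat p},L_p)+(1-\pi)\,\mathrm{TV}(L_{\hat q},L_q)\big].$$

**Proof.** The estimates $\hat p,\hat q$ are independent of $(V,S,y)$. Given $V,\hat p,\hat q$, the joint law $\mu$ of $(y,S)$ is therefore specified by $(\pi,L_p,L_q)$. Our rule is optimal for the law $\hat\mu$ specified by $(\hat\pi,L_{\hat p},L_{\hat q})$.

The error of any rule changes by at most $\mathrm{TV}(\mu,\hat\mu)$ between these laws. So ours is within $2\,\mathrm{TV}(\mu,\hat\mu)$ of the optimum for $\mu$, and the triangle inequality bounds this by the stated terms. Averaged over $V$, the optimum for $\mu$ is the least error attainable from $(V,S)$. By Proposition 1, it is at most $\varepsilon^*_m(\mathcal D)$. $\square$

When $n$ is much larger than $M$, the product distributions with parameters $p$ and $\hat p$ can be almost disjoint. We will show that $L_p$ and $L_{\hat p}$ are nevertheless close.

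Fix $V$. For a given $r$, take expectations under the product law that defines $L_r$, and write $\bar f=\mathrm E[f\mid S]$. For $0<r_i<1$, put
$$v_i=r_i(1-r_i),\qquad s_i=\frac{x_i-r_i}{v_i},\qquad\text{and let}\qquad I(r)=\sum_{i:\,0<r_i<1}v_i\,\mathrm E\,\bar s_i^{\,2}.$$
The $i$th term of $I(r)$ is the fraction of the variance of $x_i$ explained by the profile. Thus $I(r)$ acts as an effective number of parameters.

**Lemma 3** *For every $V$ and $p$,*
$$\mathrm E\,\mathrm{TV}(L_{\hat p},L_p)\le\Big(\frac8M\sup_r I(r)\Big)^{1/2}.$$

**Proof.** Regard $\Phi=\sqrt{L_{\hat p}}$ as a unit vector indexed by profiles. The law $L_r$ is affine in each $r_i$, and the $\hat p_i$ are independent and unbiased. Hence $\mathrm E L_{\hat p}=L_p$. By Jensen's inequality, $0\le\mathrm E\Phi\le\sqrt{L_p}$ in every coordinate, so
$$\mathrm E\|\Phi-\sqrt{L_p}\|^2=2-2\langle\mathrm E\Phi,\sqrt{L_p}\rangle\le2-2\|\mathrm E\Phi\|^2=2\,\mathrm E\|\Phi-\mathrm E\Phi\|^2. \tag{3}$$

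Suppose $0<r_i<1$, and $r'\in[0,1]^n$ is obtained by changing $r_i$ by $\pm1/M$. Then $L_{r'}=(1\pm\bar s_i/M)L_r$. Since $(\sqrt{1+z}-1)^2\le z^2$ for $z\ge-1$,
$$\|\sqrt{L_{r'}}-\sqrt{L_r}\|^2\le\mathrm E\,\bar s_i^{\,2}/M^2. \tag{4}$$

The Efron–Stein inequality [2, Theorem 3.1] bounds the variance of a function of independent variables by the sum of its expected conditional variances in the individual variables. Apply it to each coordinate of $\Phi$, viewed as a function of the $nM$ bits that determine $\hat p$. If $\Phi_{i,t}$ denotes $\Phi$ with $\hat p_i$ set to $t/M$, we get
$$\mathrm E\|\Phi-\mathrm E\Phi\|^2\le\sum_{i=1}^n\sum_{t=0}^{M-1}\omega_{i,t}\,\mathrm E\|\Phi_{i,t+1}-\Phi_{i,t}\|^2,$$
where
$$\begin{aligned}\omega_{i,t}&=Mp_i(1-p_i)\Pr[\mathrm{Bin}(M-1,p_i)=t]\\&=(1-p_i)(t+1)\Pr[M\hat p_i=t+1]\\&=p_i(M-t)\Pr[M\hat p_i=t].\end{aligned}$$
Let $u=t+1$ if $t<M/2$, and $u=t$ otherwise. Then $0<u<M$, each value of $u$ arises at most twice, and
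$$\omega_{i,t}\le\min(u,M-u)\Pr[M\hat p_i=u]\le2M\cdot\tfrac uM\big(1-\tfrac uM\big)\Pr[M\hat p_i=u].$$
Applying (4) at $r_i=u/M$ and summing gives $\mathrm E\|\Phi-\mathrm E\Phi\|^2\le(4/M)\,\mathrm E I(\hat p)$. The lemma follows from (3) and the inequality $\mathrm{TV}(L,L')\le\|\sqrt L-\sqrt{L'}\|$. $\square$

The next lemma is the main step. It shows that a group of features with similar laws $k_i$ contributes only a constant to $I(r)$. The group may be of any size, and its $r_i$ may be of very different orders.

**Lemma 4** *Let $J$ be a set of features with $0<r_i\le1/2$ for all $i\in J$, or with $1/2\le r_i<1$ for all $i\in J$. Let $\Omega'\subseteq\Omega$ be sets of count pairs. Suppose that, for all $i,j\in J$, the law $k_i$ is positive on $\Omega$, that $k_i(\Omega)\ge1/2$, and that*
$$\sum_{w\in\Omega}\frac{k_i(w)^2}{k_j(w)}\le c,\qquad\sum_{w\in\Omega'}\frac{k_i(w)^2}{k_j(w)}\le c'.$$
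*Then the functions $f_i=s_i1\{W_i\in\Omega'\}$ satisfy $\sum_{i\in J}v_i\,\mathrm E\bar f_i^{\,2}\le176\,cc'$.*

**Proof.** Complementing all the test bits interchanges the two cases, so assume $r_i\le1/2$ on $J$. All indices below range over $J$. We will replace $f_i$ by a function with the same conditional expectation and a small second moment. To do so, we exchange feature $i$ with a partner, an operation that the profile cannot detect.

*Choosing a partner.* Let $e_l=1\{x_l=0,\ W_l\in\Omega\}$, so that $\mathrm E e_l\ge1/4$. For $K\subseteq J$, define
$$R_K=\sum_{l\in K}r_l+\sum_{l\notin K}r_le_l .$$
This does not depend on $(W_l,x_l)$ for $l\in K$. For $t=1,2,3$, summing over ordered tuples of distinct indices,
$$\sum_{i_1,\dots,i_t}r_{i_1}\cdots r_{i_t}\,\mathrm E R_{i_1\cdots i_t}^{-t}\le4^t. \tag{5}$$
Indeed, inserting $e_{i_1}\cdots e_{i_t}$ in the expectation loses at most a factor $4^t$, by independence. When that product is one, $R_{i_1\cdots i_t}=\sum_lr_le_l$. The resulting sum is therefore at most one at every outcome.

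Fix $i$. Since $R_{ij}=R_i$ whenever $e_j=1$,
$$f_i=\frac{r_if_i}{R_i}+\sum_{j\ne i}\frac{r_je_jf_i}{R_{ij}}. \tag{6}$$

*Exchanging.* Multiply the $j$th summand of (6) by the probability mass function of all the pairs $(W_l,x_l)$. In the resulting signed measure, the factor involving features $i$ and $j$ is
$$k_i(W_i)\,1\{W_i\in\Omega'\}\,(2x_i-1)\cdot v_j\,k_j(W_j)\,1\{x_j=0,\ W_j\in\Omega\}.$$
Exchanging $(W_i,x_i)$ with $(W_j,x_j)$ leaves the induced signed measure on profiles unchanged. Make this exchange and divide by the probability mass function again. The positivity assumptions make the division legitimate. We find that $\bar f_i=\mathrm E[f_i'+f_i''\mid S]$, where
$$f_i'=\frac{r_if_i}{R_i},\qquad f_i''=\frac{1-x_i}{1-r_i}\sum_{j\ne i}s_ju_j,\qquad u_j=\frac{v_j\Lambda_j}{R_{ij}},$$
and
$$\Lambda_j=1\{W_i\in\Omega,\ W_j\in\Omega'\}\,\frac{k_j(W_i)\,k_i(W_j)}{k_i(W_i)\,k_j(W_j)} .$$
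By hypothesis $\mathrm E\Lambda_j^2\le cc'$, and hence also $\mathrm E\Lambda_j\Lambda_l\le cc'$.

*Second moments.* Taking $j=i$ in the hypotheses gives $k_i(\Omega')\le c'$ and $c\ge1/2$. Using $\mathrm Es_i^2=1/v_i$, the bound $r_i\le R_i$, and (5),
$$\sum_iv_i\,\mathrm E(f_i')^2\le c'\sum_ir_i\,\mathrm ER_i^{-1}\le4c'\le8cc'. \tag{7}$$

The sum in $f_i''$ does not involve $x_i$, so
$$v_i\,\mathrm E(f_i'')^2=r_i\,\mathrm E\Big(\sum_{j\ne i}s_ju_j\Big)^2 .$$
The variables $s_j$, $\Lambda_j$ and $R_{ij}$ are independent. Each diagonal term thus satisfies
$$\mathrm E s_j^2u_j^2\le cc'\,r_j\,\mathrm ER_{ij}^{-2}. \tag{8}$$

For the cross terms, let $\partial_l$ denote the value at $x_l=1$ minus the value at $x_l=0$. Averaging $s_lu$ over $x_l$ gives $\partial_lu$. Since $u_j$ does not involve $x_j$, and $u_l$ does not involve $x_l$, for $j\ne l$ we have
$$\mathrm E\,s_js_lu_ju_l=\mathrm E\,(\partial_lu_j)(\partial_ju_l).$$
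Write $R=R_{ijl}$. Then $R_{ij}=R-r_l+r_le_l$, so
$$0\le\partial_lu_j\le\frac{r_j\Lambda_j\,r_l}{R(R-r_l)},$$
and likewise with $j$ and $l$ interchanged. Assume without loss of generality that $r_j\le r_l$. Then $r_j/(R-r_l)\le1$. Also $R-r_j\ge R/2$ and $r_l\le1/2$, so $r_l/(R-r_j)\le1/R$. Because $R$ is independent of $(W_i,W_j,W_l)$, it follows that
$$\mathrm E\,s_js_lu_ju_l\le r_jr_l\,\mathrm E[\Lambda_j\Lambda_lR^{-3}]\le cc'\,r_jr_l\,\mathrm ER_{ijl}^{-3}. \tag{9}$$

By (5), (8) and (9), $\sum_iv_i\,\mathrm E(f_i'')^2\le(16+64)cc'$. Finally, $\mathrm E\bar f_i^{\,2}\le2\,\mathrm E(f_i')^2+2\,\mathrm E(f_i'')^2$. Together with (7), this gives the bound $2(8+80)cc'$. $\square$

It remains to count the groups. A count has $2m+1$ possible values, but only about $\sqrt m$ of the laws $g_A$ are substantially different.

**Lemma 5** *The set $\{0,\dots,2m\}$ has a partition into at most $C\sqrt m$ blocks $G$, with associated sets $\Omega_G$, such that:*

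1. *For $A,A'\in G$, the law $g_A$ is positive on $\Omega_G$, and $\sum_{a\in\Omega_G}g_A(a)^2/g_{A'}(a)\le C$.*
2. *The numbers $\beta_A=1-g_A(\Omega_G)$, where $G$ is the block of $A$, satisfy $\beta_A\le1/4$ and $\sum_A\beta_A\le C$.*

**Proof.** Since $g_{2m-A}(m-a)=g_A(a)$, it suffices to treat $A\le m$. Each $A<256$ forms its own block, with $\Omega_G$ the support of $g_A$. The other blocks are the nonempty sets
$$G=\{A\le m:\ \ell^2\le A\le\ell^2+2\ell\},\qquad \Omega_G=\{a:\ |a-\ell^2/2|\le\ell^2/4\},\qquad\ell\ge16 .$$
Every $a\in\Omega_G$ lies between $0$ and $A$, which gives positivity. If $A,A+1\in G$ and $a\in\Omega_G$, then
$$\frac{g_{A+1}(a)}{g_A(a)}=\frac{m-A+a}{m-A/2}\cdot\frac{(A+1)/2}{A+1-a}.$$
Put $z=|a-\ell^2/2|$. In each fraction on the right, the numerator and denominator are at least $\ell^2/4$ and differ by at most $z+\ell$. The logarithm of the ratio is therefore at most $8(z+\ell)/\ell^2$ in absolute value. Any two members of $G$ are at most $2\ell$ steps apart, so
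$$g_A(a)/g_{A'}(a)\le\exp(16+16z/\ell)\le\exp\big(32+16|a-A/2|/\ell\big). \tag{10}$$

The law $g_A$ counts the successes in $A$ draws without replacement from a population that is half successes. Hoeffding's bounds for such samples [7] state that, for $a\sim g_A$,
$$\mathrm E e^{\lambda(a-A/2)}\le e^{\lambda^2A/8},\qquad\Pr[|a-A/2|\ge t]\le2e^{-2t^2/A}.$$
Since $A\le9\ell^2/8$, the first bound and (10) give part 1. Outside $\Omega_G$ we have $|a-A/2|\ge\ell^2/4-\ell\ge3\ell^2/16$. The second bound then gives $\beta_A\le2e^{-\ell^2/16}$, which proves part 2. $\square$

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $n,m\ge1$, let $M\ge2$ be even, and let $\mathcal D$ be any two-class naive Bayes distribution on $n$ binary features. Given $\pi$ and $2m+M$ examples of each class,*
$$\varepsilon(h_{\rm Match})\le\varepsilon^*_m(\mathcal D)+C\sqrt{m/M}.$$

**Proof.** By Proposition 2 and Lemma 3, it suffices to show that $I(r)\le Cm$ for all $V$ and $r$. We treat the features with $0<r_i\le1/2$. Those with $1/2<r_i<1$ are handled in the same way.

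If $A_i$ lies in block $G$ and $B_i$ in block $G'$, let $\Omega_i=\Omega_G\times\Omega_{G'}$, and split
$$s_i=s_i1\{W_i\in\Omega_i\}+s_i1\{W_i\notin\Omega_i\}.$$
At the cost of a factor of two, we may bound the contributions of these parts to $I(r)$ separately.

For the first part, group the features by the pair $(G,G')$. By Lemma 5, $k_i(\Omega_i)\ge9/16$, and Lemma 4 applies with $\Omega=\Omega'=\Omega_i$ and $c,c'\le C$. There are at most $Cm$ pairs of blocks, so the total is at most $Cm$.

For the second part, group the features by the exact value $V_i=(A,B)$. Within such a group, all the $k_i$ are equal. Apply Lemma 4 with $\Omega$ their common support, $\Omega'=\Omega\setminus\Omega_i$, $c=1$ and $c'=\beta_A+\beta_B$. The total is at most
$$176\sum_{A,B}(\beta_A+\beta_B)=352(2m+1)\sum_A\beta_A\le Cm.\qquad\square$$

The theorem also gives comparisons with learners that are not symmetric. Any learner becomes symmetric if we first permute the features at random, and its error becomes an average over the permuted distributions. Consider any family of naive Bayes distributions that is closed under permuting the features. The worst-case error of $h_{\rm Match}$ on that family exceeds the minimax error for $m$ examples per class by at most $C\sqrt{m/M}$. The same holds for the Bayes risk under any permutation-invariant prior on $(p,q)$. The learner is told neither the family nor the prior.

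The sum (2) is the permanent of an $n\times n$ nonnegative matrix. Jerrum, Sinclair and Vigoda [9] approximate such permanents within a factor $1\pm\eta$, with probability $1-\eta$, in time polynomial in the input size and $1/\eta$. When both approximations succeed, they can alter the decision (1) only if its two sides agree within a factor $1+O(\eta)$. The resulting rule is within $O(\eta)$ of optimal for the law $\hat\mu$ in Proposition 2. So a randomized polynomial-time prediction rule satisfies Theorem 6 with an additional $O(\eta)$.

We next remove the parameters $m$ and $\pi$, and protect the learner against failure of the naive Bayes assumption.

**Corollary 7** *There is a learner $h$ that receives only $N\ge2$ iid labeled examples and has both of the following properties.*

1. *On every distribution on $\{0,1\}^n\times\{T,F\}$, its error is at most $C/\sqrt N$ more than the smaller of the errors of naive Bayes and logistic regression trained on $\lceil N/2\rceil$ examples.*
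2. *On every naive Bayes distribution with $\rho=\min(\pi,1-\pi)>0$,*
$$\varepsilon(h)\le\inf_{m\ge1}\Big\{\varepsilon^*_m(\mathcal D)+C\sqrt{\frac m{\rho N}}\Big\}.$$

**Proof.** Train candidates on the first $\lceil N/2\rceil$ examples. Let $h_0$ be naive Bayes and $h_1$ logistic regression. For $j\ge2$ with $2^{j-2}\le N$, let $h_j$ be $h_{\rm Match}$ with $2^{j-2}$ in place of $m$, the empirical class frequency $\hat\pi$, and the largest available even $M$. If a class has too few examples, let $h_j$ be constant.

On the remaining $N'=\lfloor N/2\rfloor$ examples, select the candidate that minimizes the validation error plus $\sqrt{(j+1)/N'}$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-2N't^2}$, the validation error of every $h_j$ is within $\sqrt{(j+1)/N'}+t$ of its true error. Integrating over $t$,
$$\varepsilon(h)\le\min_j\big\{\varepsilon(h_j)+C\sqrt{(j+1)/N}\big\}.$$
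This proves part 1.

Part 2 is trivial for those $m$ with $\rho N<40m$. For any other $m$, choose $j$ with $m\le2^{j-2}<2m$, so that $j+1\le6m$. By a Chernoff bound, each class has at least $\rho N/4$ training examples, except with probability $2e^{-\rho N/16}$. In that case $M\ge\rho N/8$. Condition on the training labels and apply Theorem 6, with the extra term $2|\hat\pi-\pi|$ from Proposition 2. That term has expectation at most $C/\sqrt N$. $\square$

## 4 Limits of the comparison

Theorem 6 gives our learner more examples than its competitors, and it assumes independence. Neither concession can simply be dropped. In this section $\pi=1/2$, and we write the labels as $y=\pm1$.

**Proposition 8** *Fix $m\ge1$ and $\delta>0$. For all sufficiently large $n$, and every learner $h$ with $m$ examples per class, there is a naive Bayes distribution on which $\varepsilon(h)\ge\varepsilon^*_m(\mathcal D)+1/2-\delta$.*

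**Proof.** Let $d=2m$. For $0\le k\le d$, put $t_k=1/4+k/(2d)$ and $c_k=(-1)^k\binom dk$. For a polynomial $f$ of degree at most $d$, the average of $c_kf(t_k)$ over $k$ is a $d$th finite difference. It equals $\kappa$ times the coefficient of $t^d$ in $f$, where $\kappa\ne0$ depends only on $m$.

Let $\tau=n^{-1/3}$, and draw a uniform sign $\sigma$. For each feature independently, draw a uniform $k$ and set
$$(p_i,q_i)=(t_k+\sigma\tau c_k,\ t_k-\sigma\tau c_k).$$
Let $\zeta_i\in\{0,1\}^{d+1}$ list the training bits and the test bit of feature $i$. Given $(\sigma,y)$, the $\zeta_i$ are iid. The probability of a pattern $\zeta$ is the average over $k$ of
$$\prod_{j=1}^{d+1}\phi_j(t_k+y_j\sigma\tau c_k),$$
where $y_j$ is the label of the $j$th example, and $\phi_j(t)$ is $t$ or $1-t$ according as the $j$th bit is one or zero.

The coefficient of $\sigma\tau c_k$ in this product is a polynomial in $t_k$ of degree at most $d$. Its coefficient of $t_k^d$ is $\chi(\zeta)\sum_jy_j=\chi(\zeta)y$, where $\chi(\zeta)$ is $-1$ raised to the number of zeros in $\zeta$. So the pattern has probability
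$$\mu_0(\zeta)+\sigma y\tau\kappa\,\chi(\zeta)+O_m(\tau^2),$$
where $\mu_0$ is a positive law that depends only on $m$.

The pattern laws for $(\sigma,y)$ and $(-\sigma,-y)$ thus have chi-squared divergence $O_m(\tau^4)$. Since $n\tau^4\to0$, the total variation distance between their $n$-fold products tends to zero. Hence every learner has average error $1/2+o(1)$, uniformly over learners.

A symmetric learner that knows $\sigma$ can instead threshold $\sum_i\chi(\zeta_i)$. The means of this statistic under the two labels differ by order $n\tau=n^{2/3}$, and its variance is at most $n$. Hence the average of $\varepsilon^*_m(\mathcal D)$ tends to zero, and some $\mathcal D$ has the claimed gap. $\square$

The simplest violation of independence is to repeat features. It already forces an exponential overhead.

**Proposition 9** *Let $m\ge18$ and $K=\lfloor2^{m/2}/10\rfloor$. There is a family of distributions, obtained from naive Bayes distributions by duplicating features, on each of which $\varepsilon^*_m(\mathcal D)\le0.02$. Every learner with at most $K/3200$ examples per class has error at least $1/4$ on some member of the family.*

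**Proof.** Let $\gamma^2=10/K\le1/4$. For $\sigma\in\{\pm1\}^K$, let $z_1,\dots,z_K$ be signs that are independent given $y$, with means $y\gamma\sigma_j$. The input consists of $j$ copies of the bit $(1+z_j)/2$ for each $j$.

Two different $z_j$ agree in an example with probability at most $5/8$. With $m$ examples per class, their training columns are therefore all distinct, except with probability $(K^2/2)(5/8)^{2m}\le0.005$. A symmetric learner can then recover each index $j$ from the multiplicity of its column. If it knows $\sigma$, it predicts the sign of $\sum_j\sigma_jz_j$, which errs with probability at most $e^{-K\gamma^2/2}=e^{-5}$. Thus $\varepsilon^*_m(\mathcal D)\le0.02$.

Now draw $\sigma$ uniformly, and give a learner $N$ examples per class. The Kullback–Leibler divergence of a sign with mean $t$ from a uniform sign lies between $t^2/2$ and $t^2$. The mutual information between $\sigma_j$ and the training set is therefore at most $2N\gamma^2$, and the posterior mean $t_j$ of $\sigma_j$ satisfies $\mathrm Et_j^2\le4N\gamma^2$.

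Given the training set and $y$, the test signs are independent with means $y\gamma t_j$. Their expected divergence from the uniform law is at most $4NK\gamma^4=400N/K$. By Pinsker's inequality, the learner's average error is at least $1/2-\sqrt{200N/K}$. This is at least $1/4$ when $N\le K/3200$. $\square$

## 5 Discussion

The closest earlier result that we know is that of Acharya et al. [1], from which we take the form of our guarantee. They classify a test sequence over a large alphabet, and compete with the best classifier that is invariant under relabeling the symbols. They match its performance on sequences of length $m$ using length roughly $m^{3/2}$, and show that a superlinear overhead is unavoidable in their model. Here the symmetry permutes features, the test point is a single binary vector, and the overhead is linear. Orlitsky and Suresh [12] and Valiant and Valiant [15] use related benchmarks for estimating a discrete distribution.

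Learning from the population of features goes back to Robbins [14]. Greenshtein and Park [5] and Dicker and Zhao [3] apply empirical Bayes methods to classification with Gaussian features. Higher criticism thresholding is optimal in asymptotic models of rare and weak features [4], a line continued for several classes by Moryoussef and Kipnis [10]. Theorem 6 concerns binary features instead. It holds for each fixed parameter vector, at every $n$ and $m$, against all symmetric rules. Han and Niles-Weed [6] bound the distance between a permutation mixture and a product law. We need no such approximation, because we estimate the permutation mixture itself.

Two other ingredients have precedents. Ignatiadis et al. [8] hold back replicates in order to compete with an oracle that sees slightly less data. Permanents appear as profile likelihoods in pattern maximum likelihood [16]. The validation step in Corollary 7 is standard, and Raina et al. [13] give an earlier hybrid of naive Bayes and logistic regression. The part we believe to be new is the dimension-free estimate $\mathrm E\,\mathrm{TV}(L_{\hat p},L_p)\le C\sqrt{m/M}$, together with the exchange argument behind it and the resulting optimality theorem.

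The result has clear restrictions. It bounds expected error, with an additive tolerance. The constants from Lemma 5 are very large, permanent approximation is expensive, and we report no experiments. We do not know whether the term $\sqrt{m/M}$ is optimal. In particular, we do not know whether $(1+o(1))m$ examples could suffice as $m$ grows. The linear overhead also uses both the binary features and the two classes: each feature has two parameters, and each can be resolved to about $\sqrt m$ levels. With unrestricted alphabets no dimension-free theorem is possible, since the values of a feature can then serve as its name, as the multiplicities do in Proposition 9. The exact overhead for fixed larger alphabets, or for more classes, remains open.
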